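# Nearly Tight Statistical Query Bounds for Learning Monotone Constant-Depth Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that for every fixed $d\ge3$, learning monotone formulas of depth $d$ and size $M$ on $n$ variables under the uniform distribution, to any constant error below $1/2$, has statistical query complexity
$$2^{\Omega(\min\{\sqrt n,\ (\log M)^{d-1}\})}.$$
Known algorithms match this up to a factor $\log\min\{n,M\}$ in the exponent and a factor $\mathrm{poly}(n)$. For polynomial size, even an advantage of $\omega((\log n)^{d-1}/\sqrt n)$ over random guessing requires complexity $n^{\Omega((\log n)^{d-2})}$. These lower bounds hold under every constant-bounded product distribution. Assuming nearly exponential hardness of learning with rounding, we also prove a time lower bound of $2^{(\log M)^{d-1-o(1)}}$, for $n=M$ and a small constant error, against all learners that use uniform random examples.

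## 1 Introduction

A Boolean formula is *monotone* if it is built from AND and OR gates without negations. In distribution-free learning this restriction does not help the learner, because a negated variable can be renamed as a new variable [15]. Under the uniform distribution it does help. Every monotone function can be learned to constant error in time $2^{\tilde O(\sqrt n)}$, and its influential variables can be read off from random examples. This paper asks how much monotonicity helps for circuits of constant depth. For statistical query algorithms, it turns out to be worth at most one layer of depth.

### 1.1 Previous Work

The low-degree algorithm of Linial, Mansour and Nisan [16], with Boppana's bound on total influence [8], learns circuits of depth $d$ and size $M$ to constant error in time $n^{O((\log M)^{d-1})}$. Bshouty and Tamon [9] showed that it learns all monotone functions in time $n^{O(\sqrt n)}$.

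Servedio [21] combined the two approaches. He obtained a polynomial-time algorithm, for constant error, for monotone functions with depth-$d$ circuits of size $2^{O((\log n)^{1/(d+1)})}$. Boppana's bound improves the exponent to $1/d$ (see Section 2.2). All of these algorithms work in the statistical query (SQ) model of Kearns [14].

On the negative side, Blum, Burch and Langford [5] showed that $2^k$ examples give advantage only $O((k+\log n)/\sqrt n)$ on arbitrary monotone functions. Their argument is information-theoretic, so the targets must be larger than the sample. Dachman-Soled *et al.* [11] assumed subexponential hardness of factoring. They ruled out polynomial-time learning of monotone functions with depth-$d$ circuits of size $2^{(\log n)^{O(1)/(d+1)}}$, even with membership queries. Their $O(1)$ depends on the assumption.

Feldman, Lee and Servedio [12] gave unconditional superpolynomial SQ lower bounds for monotone formulas of size $n^{o(1)}$. These hold at depth three for inverse polylogarithmic error, and at depth four for error $1/2-o(1)$. Foroughmand-Araabi and Goliaei [13] recently proved a superpolynomial SQ lower bound at depth two. These results leave open whether monotonicity can reduce the power $d-1$ by a constant factor, for instance through a square-root saving like that of [9].

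### 1.2 Our Results

We show that it cannot. Fix $d\ge3$. For all large $r$ and all $n\ge k=r^{d-1}$, we construct monotone depth-$d$ formulas of size $2^{O(r)}$ on which SQ algorithms of complexity $2^{ck}$ have advantage only
$$O\big(k/\sqrt n+2^{-r/40}\big).$$
Here $c>0$ is a constant (Theorem 10). This gives the bound in the abstract, and the following consequences for SQ learning under the uniform distribution.

- Polynomial-time learning to constant error is possible up to size $2^{O((\log n)^{1/d})}$. It is impossible at size $2^{\omega((\log n)^{1/(d-1)})}$.
- Monotone formulas of polynomial size and depth $d+1$ require complexity $n^{\Omega((\log n)^{d-1})}$. Complexity $n^{O((\log n)^{d-1})}$ suffices for all polynomial-size circuits of depth $d$, monotone or not.
- Monotone depth-$d$ formulas of size $2^{O(n^{1/(2d-2)})}$ already require complexity $2^{\Omega(\sqrt n)}$, nearly as much as arbitrary monotone functions.

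A logarithmic gap remains in the exponent. We obtain nothing new at depth two, and our lower bounds do not cover membership queries.

The usual way to hide a parity in a monotone function is to place it on the middle slice of the cube [4, 11, 12]. A slice of the $k$-dimensional cube has measure $O(1/\sqrt k)$, so the resulting hardness must then be amplified by composition [17]. Computing the parity and amplifying its hardness each use a constant fraction of the available depth.

We do both jobs in the same layers. A wire in our construction carries a bottom value, a top value, or a *label*, which is a set of leaves. One gate merges $r$ labels, but succeeds with probability only $2^{-\Theta(r)}$. A second gate selects one success among $2^{\Theta(r)}$ attempts. Together they multiply the label size by $r$, keep the probability of a label bounded below, and add just one layer. The parity of a secret key over the label is carried along at no further cost in depth. A last layer, based on a linear code, gives one more factor of $r$ and hardness of weak learning.

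Some ingredients are borrowed. The alternation of rare and typical events follows the Sipser-type formulas of [18, 20]. Selecting a unique active subformula is an idea from Talagrand's random DNF [22] and its uses in property testing [3, 10]. We reduce the number of variables by random substitution, as in [1, 23].

Section 2 gives the model and the known upper bounds, and Section 3 gives the construction. Sections 4 and 5 prove the SQ lower bound for uniform and product distributions. Section 6 treats unrestricted algorithms.

## 2 Preliminaries

Boolean functions take values in $\{0,1\}$, and $\log$ is to base 2. Gates have unbounded fan-in. The size of a circuit is its number of gates; for formulas we also count the leaves. A product distribution is *$\beta$-bounded*, for an integer $\beta\ge2$, if $\Pr[x_i=1]\in[1/\beta,1-1/\beta]$ for every $i$.

Throughout, $d\ge3$ and $\beta$ are fixed, and implicit constants may depend on them. The integer $r$ is sufficiently large, and $k=r^{d-1}$.

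### 2.1 The Learning Model

Let $f$ be the target and $\mathcal D$ the input distribution. An SQ algorithm with tolerance $\tau$ submits functions $\chi:\{0,1\}^n\times\{0,1\}\to[-1,1]$. For each one it receives a number within $\tau$ of $E_{\mathcal D}[\chi(x,f(x))]$. Its *complexity* is the larger of $1/\tau$ and the number of queries.

The *advantage* of a hypothesis $h$ is $\Pr_{\mathcal D}[h=f]-1/2$. A learner must succeed with probability at least $2/3$, for every target and all valid answers. We do not restrict its hypothesis or its computation.

We use a variant of the standard second moment argument for SQ lower bounds (compare [6]).

**Lemma 1** *Let $f_s$ be a Boolean function depending on a random $s$, and let $K(x)=E_s[f_s(x)]$. For independent $x,x'\sim\mathcal D$, put*
$$\gamma=E_x|K(x)-1/2|,\qquad \Delta=E_{x,x'}\big|\mathrm{Cov}_s(f_s(x),f_s(x'))\big|.$$
*For every algorithm making $Q$ queries of tolerance $\tau$, there are an $s$ and valid answers for which its advantage exceeds $\gamma+\tau$ with probability at most $4(Q+1)\Delta/\tau^2$.*

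**Proof:** Write $\chi(x,f_s(x))=\chi(x,0)+\psi(x)f_s(x)$, where $|\psi|\le2$. The true value of the query has variance, over $s$, equal to
$$E_{x,x'}\big[\psi(x)\psi(x')\,\mathrm{Cov}_s(f_s(x),f_s(x'))\big]\le4\Delta .$$
Let the oracle return the mean over $s$ whenever that is valid, and the true value otherwise.

Fix the algorithm's coins and consider the run in which it always receives the means. This run determines queries and a hypothesis $h$ that do not depend on $s$. Treat the agreement of $h$ with the target as one more query. Its mean is
$$\tfrac12+E_x[(2h(x)-1)(K(x)-\tfrac12)]\le\tfrac12+\gamma.$$
By Chebyshev's inequality, all $Q+1$ values lie within $\tau$ of their means except with probability $4(Q+1)\Delta/\tau^2$. In that case the actual run is the one just considered. Now average over the coins and fix $s$. ■

### 2.2 The Known Upper Bounds

The following proposition records the methods of [8, 9, 16, 19, 21] in the form needed for comparison. The lower bounds do not use it.

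**Proposition 2** *The following hold under the uniform distribution.*

*(a) Monotone functions with depth-$d$ circuits of size $M$ can be learned to any constant error with SQ complexity and time*
$$\mathrm{poly}(n)\cdot\min\{n,M\}^{O(\min\{\sqrt n,\,(\log M)^{d-1}\})}.$$

*(b) For $1\le\ell\le\sqrt n$, complexity $n^{O(\ell)}$ suffices for advantage $\Omega(\ell/\sqrt{n\log n})$ on every monotone function.*

**Proof:** In this proof inputs and outputs are $\pm1$-valued. For monotone $f$ we have $\hat f(\{i\})=\sum_{A\ni i}\hat f(A)^2$. The total influence
$$I=\sum_i\hat f(\{i\})=\sum_A|A|\hat f(A)^2$$
is at most $\sqrt n$. In case (a) it is also $O((\log M)^{d-1})$ [8].

For (a), let $\eta$ be one seventh of the desired error. Replace every gate with more than $\log(M/\eta)$ literal inputs by its likely value. This changes $f$ with probability at most $\eta$ and leaves at most $R=M\log(M/\eta)$ variables.

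By estimating the first-level coefficients, find a set $J$ containing all variables of influence at least $\eta/R$, and only variables of influence at least $\eta/(2R)$. Parseval's identity gives $|J|\le\mathrm{poly}(M)$. The sets $A\subseteq J$ with $|A|\le I/\eta$ carry all but $4\eta+\eta+\eta$ of the Fourier weight. Estimate their coefficients to total squared error $\eta$, and output the sign of the resulting polynomial.

For (b), if $I\le\ell$ then the low-degree algorithm achieves error $1/4$. Otherwise $L=\sum_i x_i/\sqrt n$ satisfies $E[fL]\ge\ell/\sqrt n$. Clipping $L$ to $[-B,B]$, where $B=3\sqrt{\ln n}$, loses at most half of this. The clipped function divided by $B$ is an average of $\pm1$-valued thresholds of $L$, so one of these has the required advantage. The learner tests all the candidates. ■

## 3 Hiding Sums in Monotone Formulas

In this section we fix $p_0\in[1/\beta,1-1/\beta]$ and put $G=(4\beta+2)r$. For the uniform distribution we will take $\beta=2$ and $p_0=1/2$.

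### 3.1 Two Gates

We build a tree in which each leaf $\ell$ holds its own input bit $y_\ell$. A *signal* is $\bot$, $\top$, or a nonempty set of leaves, called a *label*. Leaf $\ell$ outputs the label $\{\ell\}$ if $y_\ell=1$, and $\bot$ otherwise.

The gate `Slice` has $G$ inputs. Its output is:

- $\bot$, if some input is $\top$ or more than $r$ inputs are labels;
- the union of the input labels, if no input is $\top$ and exactly $r$ are labels;
- $\top$, if no input is $\top$ and fewer than $r$ are labels.

The gate `Join` outputs $\bot$ if all its inputs are $\bot$. If exactly one input differs from $\bot$, it outputs that input. Otherwise it outputs $\top$.

Let $\Gamma$ be a nontrivial finite abelian group. A *key* $s$ assigns an element of $\Gamma$ to each leaf. Put $V=\Gamma\cup\{\bot,\top\}$. We order $V$ with $\bot$ least, $\top$ greatest, and the elements of $\Gamma$ pairwise incomparable.

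For a signal $a$, define $a^s\in V$ by replacing a label with the sum of the key over that label, and leaving $\bot$ and $\top$ unchanged. The inputs of a gate come from disjoint subtrees. Hence both gates also act on $V$, with addition in place of union.

**Lemma 3** *As functions on $V$, `Slice` reverses order and `Join` preserves order.*

**Proof:** Let $a\le a'$ be distinct input tuples.

If `Slice` outputs $\bot$ on $a'$ there is nothing to prove. Otherwise $a'$ has no entry $\top$ and at most $r$ entries in $\Gamma$. Then $a$ is obtained by changing at least one of these entries to $\bot$. So `Slice` outputs $\top$ on $a$.

If `Join` does not output $\top$ on $a'$, then $a'$ has one entry in $\Gamma$ and all other entries $\bot$. Thus every entry of $a$ is $\bot$. ■

### 3.2 The Construction

Let $g_0$ be a leaf. The tree $g_{j+1}$ is a `Join` of $m_j$ `Slice` gates, each applied to $G$ fresh copies of $g_j$. A label output by $g_j$ has exactly $r^j$ leaves. We use only $j\le d-1$.

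To choose $m_j$, let the leaf bits be independent with mean $p_0$. Write $a_j$ for the probability that $g_j$ outputs $\bot$, and $b_j$ for the probability that it outputs a label. A `Slice` of copies of $g_j$ outputs a label with probability $u_j$, and differs from $\bot$ with probability $v_j$, where
$$u_j=\binom Gr b_j^r a_j^{G-r},\qquad v_j=\sum_{i\le r}\binom Gi b_j^i a_j^{G-i}.\tag{1}$$
Let $m_j$ be any integer with $1/2<m_ju_j\le1$. Then
$$a_{j+1}=(1-v_j)^{m_j},\qquad b_{j+1}=m_ju_j(1-v_j)^{m_j-1}.\tag{2}$$

**Lemma 4** *For $j\ge0$ we have $u_j\le2^{-r}$, $v_j\le2u_j$ and $m_j=2^{O(r)}$. For $j\ge1$ we have $a_j\ge1/16$ and $b_j\ge a_j/2$.*

**Proof:** Suppose that $b_j\ge a_j/\beta$ and that $a_j,b_j\ge\min\{1/\beta,1/32\}$. Both statements hold for $j=0$.

Let $t_i=\binom Gi b_j^ia_j^{G-i}$. For $1\le i\le2r$,
$$\frac{t_i}{t_{i-1}}=\frac{G-i+1}{i}\cdot\frac{b_j}{a_j}\ge2.$$
Hence $v_j\le2u_j$ and $u_j\le2^{-r}t_{2r}\le2^{-r}$. Also $u_j\ge\min\{a_j,b_j\}^G$, which gives $m_j=2^{O(r)}$.

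Since $v_j\le1/2$ and $m_jv_j\le2$, equation (2) gives $a_{j+1}\ge4^{-m_jv_j}\ge1/16$. It also gives $b_{j+1}/a_{j+1}\ge m_ju_j>1/2$. This completes the induction. ■

Call a formula *positive* if none of its literals is negated, and *negative* if all of them are. The next lemma shows that each pair of gates costs one layer.

**Lemma 5** *For every key $s$ and every upward closed $U\subseteq V$, the predicate $[g_j(y)^s\in U]$ has a formula of depth at most $j+1$ and size $|\Gamma|^{O(r)}$, with an OR gate on top. The formula is positive for even $j$ and negative for odd $j$.*

**Proof:** For $j=0$ the predicate is a variable or a constant. Assume the lemma for $j$, and let $S_1,\dots,S_{m_j}\in V$ be the values of the top `Slice` gates of $g_{j+1}$.

We may assume $\top\in U$ and $\bot\notin U$, since otherwise the predicate is constant. Then
$$[g_{j+1}^s\in U]=\bigvee_i[S_i\in U]\ \vee\ \bigvee_{i<i'}\big([S_i\ne\bot]\wedge[S_{i'}\ne\bot]\big).\tag{3}$$

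By Lemma 3, each bracket on the right says that the inputs $z_1,\dots,z_G$ of a `Slice` gate lie in a downward closed set $W\subseteq V^G$. It therefore equals
$$\bigvee_{w\in W}\ \bigwedge_{i\le G}[z_i\le w_i].$$
The complement of $\{z:z\le w_i\}$ is upward closed. By induction and De Morgan's laws, $[z_i\le w_i]$ has a formula of depth $j+1$ with an AND gate on top, and with the sign required for $j+1$.

Expanding (3) gives an OR of at most $m_j^2|V|^{2G}$ conjunctions, each of at most $2G$ such formulas. Merging adjacent AND gates leaves depth $j+2$. The size grows by a factor $|\Gamma|^{O(r)}$, and this happens fewer than $d$ times. ■

### 3.3 Random Inputs

We need to know that the tree tolerates a small change of bias, and that two unrelated inputs rarely produce the same label. Keep the tree fixed, and write $a_j(p)$, $b_j(p)$, $u_j(p)$ and $v_j(p)$ for the probabilities when the leaves have mean $p$.

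**Lemma 6** *There is a constant $c_0>0$ such that if $\xi=|p-p_0|\le c_0/k$, then for $j\le d-2$ both $a_j(p)/a_j$ and $b_j(p)/b_j$ are $\exp(\pm O(r^j\xi))$.*

**Proof:** This is clear for $j=0$. The expressions in (1) are homogeneous polynomials of degree $G$ with nonnegative coefficients. So the claim for $j$ implies that $u_j(p)/u_j$ and $v_j(p)/v_j$ are $\exp(\pm O(r^{j+1}\xi))$.

For small $c_0$ these ratios are at most 2, and thus $v_j(p)\le1/2$. Using $m_jv_j\le2$, we get
$$m_j\big|\ln(1-v_j(p))-\ln(1-v_j)\big|\le2m_j|v_j(p)-v_j|=O(r^{j+1}\xi).$$
The claim for $j+1$ follows from (2). ■

Put $\lambda=1-1/(2\beta)$. Call a random pair $(y,y')$ of leaf assignments *separated* if the pairs $(y_\ell,y'_\ell)$ are independent and identically distributed, with
$$\Pr[y_\ell=y'_\ell=1]\le\lambda p_0,\qquad \Pr[y_\ell=y'_\ell=0]\le\lambda(1-p_0).\tag{4}$$
A subtree *collides* if it outputs the same label on $y$ and $y'$. Equal outputs $\bot$ or $\top$ do not count as collisions.

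**Lemma 7** *For a separated pair and $j\ge1$, the probability $\omega_j$ that $g_j$ collides is at most $2^{-\Omega(r^j)}$.*

**Proof:** A label determines which children contributed to it and what each contributed. So a `Join` collides only if one of its children collides. A `Slice` collides only if $r$ of its children collide and the others output $\bot$ on both inputs.

By (4),
$$\omega_1\le m_0\binom Gr(\lambda p_0)^r(\lambda(1-p_0))^{G-r}=\lambda^Gm_0u_0\le\lambda^G.$$
Disjoint subtrees are independent, so
$$\omega_{j+1}\le m_j2^G\omega_j^r=2^{O(r)}\omega_j^r.$$
The lemma follows by induction, since $r$ is large. ■

## 4 Lower Bounds under the Uniform Distribution

### 4.1 The Target Functions

This subsection is valid for every $\beta$ and $p_0$. Take $\Gamma=\mathbb F_2$.

By the Gilbert–Varshamov bound, there are an absolute constant $\delta>0$ and a linear code $\mathcal C\subseteq\mathbb F_2^r$ with $|\mathcal C|\le2^{r/20}$ and dual distance at least $\delta r$. Thus a random codeword is uniform on every set of fewer than $\delta r$ coordinates.

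A *block* consists of $r$ fresh copies $g^1,\dots,g^r$ of $g_{d-2}$. Its value is
$$B_s(y)=\bigvee_{c\in\mathcal C}\ \bigwedge_{i\le r}[g^i(y)^s\le c_i].$$
If some copy outputs $\top$, the value is 0. Otherwise the block tests whether the parities of its labels extend to a codeword, treating each $\bot$ as an erasure.

Choose $s$ uniformly and put $\phi(y)=E_s[B_s(y)]$. The parities of disjoint labels are independent uniform bits. Hence $\phi$ depends only on which copies output $\bot$, which output labels, and which output $\top$.

Let $z(y)$ be the probability over $s$ that one fixed codeword passes the test. It is a product with a factor 1 for each $\bot$, a factor $1/2$ for each label, and a factor 0 for each $\top$. We have $z\le\phi\le|\mathcal C|z$.

Let the leaves have mean $p_0$, and write $a=a_{d-2}$, $b=b_{d-2}$ and $\rho=E[\phi]$. Then
$$\rho\ge(a+b/2)^r,\qquad E[\phi^2]\le2^{r/10}(a+b/4)^r.$$
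Lemma 4 gives $b\ge a/2$, so $(a+b/4)/(a+b/2)\le0.9$. Therefore
$$E[\phi^2]\le2^{-r/20}\rho,\qquad 16^{-r}\le\rho\le2^{-r/20}.\tag{5}$$
The last inequality uses $\rho^2\le E[\phi^2]$.

Let $F_s$ be the OR of $T=\lfloor(\ln2)/\rho\rfloor$ blocks on disjoint leaves. By Lemma 5, each predicate $[g^i(y)^s\le c_i]$ has a formula of depth $d-1$ with an AND gate on top. Thus $F_s$ has a formula of depth $d$ and size $2^{O(r)}$. This formula is positive if $d$ is odd and negative if $d$ is even.

**Lemma 8** *Let $K(y)=E_s[F_s(y)]$. If the leaves are independent with mean $p$, then*
$$E_y|K(y)-1/2|=O\big(k|p-p_0|+2^{-r/40}\big).$$

**Proof:** Put $\xi=|p-p_0|$. We may assume $\xi\le c_0/k$, since otherwise the bound is trivial.

Both $E[\phi]$ and $E[\phi^2]$ are homogeneous polynomials of degree $r$ in $a_{d-2}(p)$ and $b_{d-2}(p)$, with nonnegative coefficients. By Lemma 6, passing from $p_0$ to $p$ multiplies each by $\exp(\pm O(k\xi))$.

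The blocks use disjoint leaves and disjoint key bits. So $1-K$ is a product of $T$ independent copies of $1-\phi$. Its mean is
$$(1-E[\phi])^T=(1-\rho)^T+O(T\rho k\xi)=\tfrac12+O(\rho+k\xi).$$
By (5), its variance is
$$\big(E[(1-\phi)^2]\big)^T-(1-E[\phi])^{2T}\le T\,\mathrm{Var}(\phi)=O(2^{-r/20}).$$
The lemma follows from the Cauchy–Schwarz inequality. ■

**Lemma 9** *For a separated pair $(y,y')$,*
$$E_{y,y'}\big|\mathrm{Cov}_s(F_s(y),F_s(y'))\big|\le2^{-\Omega(k)}.$$

**Proof:** Fix $y$, $y'$ and a block. Let $A\subseteq[r]$ be the set of its copies that collide. We claim that $B_s(y)$ and $B_s(y')$ are independent if $|A|<\delta r$. This is immediate if a copy outputs $\top$ on either input, so assume that none does.

Distinct nonempty sets have linearly independent indicator vectors over $\mathbb F_2$. Also, different copies use disjoint key bits. Hence the parities of all the distinct labels output by the $r$ copies, on the two inputs, are mutually independent. Conditioned on the parities at $A$, the two block values are therefore independent.

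Let $P\supseteq A$ be the set of copies that output labels on $y$. Then $B_s(y)=1$ exactly when their parities lie in the projection $\mathcal C|_P$. This linear space projects onto $\mathbb F_2^A$, so every assignment to $A$ has the same number of extensions in it. Thus conditioning on the parities at $A$ does not change the distribution of $B_s(y)$. This proves the claim.

If every block has fewer than $\delta r$ collisions, it follows that $F_s(y)$ and $F_s(y')$ are independent. By Lemma 7, the remaining pairs have probability at most
$$T\,2^r\,\omega_{d-2}^{\delta r}\le2^{O(r)-\Omega(r^{d-1})}=2^{-\Omega(k)},$$
where the last step uses $d\ge3$. ■

### 4.2 Reducing the Number of Variables

Now take $\beta=2$ and $p_0=1/2$, and let $n\ge k$. For $x\in\{0,1\}^n$, let $x^*$ be $x$ if $d$ is odd, and the bitwise complement of $x$ if $d$ is even.

Given a map $\sigma$ from the leaves to $[n]$, define
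$$f_{\sigma,s}(x)=F_s(y),\qquad\text{where } y_\ell=x^*_{\sigma(\ell)}.$$
Every $f_{\sigma,s}$ has a monotone formula of depth $d$ and size $2^{O(r)}$. Let $\gamma_\sigma$ and $\Delta_\sigma$ be the quantities in Lemma 1 when $\sigma$ is fixed and $s$ is uniform. We bound their averages over a uniformly random $\sigma$.

For fixed $x$, the leaf bits are independent with mean $p=\frac1n\sum_ix_i^*$. Over uniform $x$,
$$E|p-p_0|\le1/(2\sqrt n).\tag{6}$$
Lemma 8 gives $E_\sigma[\gamma_\sigma]=O(k/\sqrt n+2^{-r/40})$.

For fixed $x$ and $x'$, the pairs $(y_\ell,y'_\ell)$ are independent and identically distributed. The probabilities in (4) are the fractions of coordinates on which $x^*$ and $x'^*$ are both 1, and both 0. Each fraction has mean $1/4$, while (4) allows $3/8$. By Hoeffding's inequality,
$$\Pr_{x,x'}[\text{(4) fails}]\le2e^{-\Omega(n)}.\tag{7}$$
Since $n\ge k$, Lemma 9 gives $E_\sigma[\Delta_\sigma]\le2^{-\Omega(k)}$.

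By Markov's inequality, some $\sigma$ has both quantities at most three times their means. Fix this $\sigma$, and let $c_1>0$ be a constant with $\Delta_\sigma\le2^{-c_1k}$. Apply Lemma 1 with $Q\le2^{ck}$ and $\tau=2^{-ck}$, where $c=c_1/5$. This yields our main theorem.

**Theorem 10** *For every $d\ge3$ there are constants $c,C>0$ with the following property. Let $r\ge C$ and $n\ge k=r^{d-1}$. Consider any SQ algorithm of complexity at most $2^{ck}$ under the uniform distribution on $\{0,1\}^n$. There are a monotone formula of depth $d$ and size at most $2^{Cr}$, and valid answers, for which its advantage is at most*
$$C\big(k/\sqrt n+2^{-r/40}\big)$$
*with probability at least $1-2^{-ck}$.*

To rule out a constant advantage $\gamma>0$ at size $M$, choose the largest $r$ with $Cr\le\log M$ and $Cr^{d-1}\le\gamma\sqrt n/2$. Together with Proposition 2(a), this gives the following bounds.

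**Corollary 11** *Fix $d\ge3$ and $0<\epsilon<1/2$. Let $n$ and $M$ be sufficiently large, and put $\kappa=\min\{\sqrt n,(\log M)^{d-1}\}$. Under the uniform distribution, the SQ complexity of learning monotone depth-$d$ formulas of size $M$ to error $\epsilon$ lies between*
$$2^{\Omega(\kappa)}\qquad\text{and}\qquad\mathrm{poly}(n)\cdot2^{O(\kappa\log\min\{n,M\})}.$$

For smaller advantages, take $r=\lceil20\log n\rceil$ in Theorem 10.

**Corollary 12** *For every $d\ge3$ there is a constant $C'$ such that, under the uniform distribution, achieving advantage $C'(\log n)^{d-1}/\sqrt n$ on monotone depth-$d$ formulas of size $n^{C'}$ requires SQ complexity $n^{\Omega((\log n)^{d-2})}$.*

More generally, suppose that $r\ge20\log n$ and $k\le\sqrt n$. Theorem 10 then bounds the advantage by $O(k/\sqrt n)$. With the same complexity, Proposition 2(b) achieves advantage $\Omega(k/(\sqrt n\log^{3/2}n))$ on every monotone function. In this range, the promise of a small depth-$d$ formula improves the achievable advantage by at most a factor $O(\log^{3/2}n)$.

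## 5 Lower Bounds under Product Distributions

Let $\mathcal D$ be a $\beta$-bounded product distribution, and put $\mu_i=E[x_i^*]$. Build the tree with
$$p_0=\frac1n\sum_i\mu_i\in[1/\beta,1-1/\beta].$$
The proof of Theorem 10 used the distribution of $x$ only in (6) and (7).

Inequality (6) still holds, because $p$ has mean $p_0$ and variance at most $1/(4n)$. For (7), the two fractions now have means
$$\frac1n\sum_i\mu_i^2\le\Big(1-\frac1\beta\Big)p_0,\qquad \frac1n\sum_i(1-\mu_i)^2\le\Big(1-\frac1\beta\Big)(1-p_0).$$
Each is at least $1/(2\beta^2)$ below the corresponding bound in (4). Hoeffding's inequality again gives (7). The rest of the proof is unchanged.

**Theorem 13** *Theorem 10, the lower bound of Corollary 11, and Corollary 12 hold under every $\beta$-bounded product distribution, with constants that also depend on $\beta$.*

## 6 Lower Bounds for Unrestricted Algorithms

The construction also gives a reduction that applies to every learner using uniform random examples. Under *classification noise* of rate $\eta\in[0,1/2)$, the value of the target in each example is flipped independently with probability $\eta$. Running times include the time to evaluate the hypothesis.

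For a prime $q$ and a known predicate $P:\mathbb F_q\to\{0,1\}$, let $\mathcal L(q,D,P)$ be the class of functions
$$z\mapsto P(\langle w,z\rangle),\qquad w\in\mathbb F_q^D,$$
with $z$ uniform in $\mathbb F_q^D$.

**Theorem 14** *Fix $d\ge3$. Let $r$ be large, and let $q\le2^{r/2}$ be a prime not dividing $r$. Put $D=r^{d-2}\lfloor r/\log q\rfloor$. There is an $M=q^{O(r)}$ for which the following holds.*

*Suppose that monotone depth-$d$ formulas of size $M$ on $M$ variables can be learned to error $\epsilon$ in time $t$, from uniform examples with noise rate $\eta$. Then every $\mathcal L(q,D,P)$ can be learned to error $32\epsilon$ at noise rate $\eta$, with a randomized hypothesis, in expected time $t\cdot\mathrm{poly}(M)$.*

**Proof:** Take $\beta=2$, $p_0=1/2$ and $\Gamma=\mathbb F_q$. Put $h=\lfloor r/\log q\rfloor$, $N=r^{d-2}$ and $\mathbb K=\mathbb F_{q^h}$. Identify $\mathbb K^N$ with $\mathbb F_q^D$ as a vector space over $\mathbb F_q$.

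Since $|\mathbb K|\le2^r\le1/u_0$, we may take $m_0$ to be the largest multiple of $|\mathbb K|$ not exceeding $1/u_0$. In each copy of $g_1$, index the `Slice` gates by $\mathbb K\times[m_0/|\mathbb K|]$. We call the first coordinate the *index* of the gate.

*The target.* Consider the tree $g=g_{d-1}$. The *address* of a copy $\nu$ of $g_1$ lists the input positions used at the `Slice` gates on the path from the root to $\nu$. There are $G^{d-2}\le2^{r/2}\le|\mathbb K|$ addresses. Identify them with distinct elements of $\mathbb K$, and write $\alpha_\nu$ for the address of $\nu$.

When $g(y)$ is a label, exactly $N$ copies of $g_1$ contribute to it. Call these copies *active*. Only one child of each `Join` contributes, so the paths to two active copies separate at a `Slice` gate. Their addresses are therefore distinct.

Each active copy $\nu$ contributes through one of its `Slice` gates, with some index $i_\nu$. Define
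$$Z(y)=\sum_{\nu\text{ active}}i_\nu\,(1,\alpha_\nu,\dots,\alpha_\nu^{N-1})\in\mathbb K^N.$$
For a fixed set of active copies, the map $(i_\nu)\mapsto Z$ is a bijection, since its matrix is a Vandermonde matrix.

Given $w$, assign the key value
$$r^{-1}\big\langle w,\ i\,(1,\alpha_\nu,\dots,\alpha_\nu^{N-1})\big\rangle$$
to every leaf below a gate of index $i$ in copy $\nu$. Each active copy contributes $r$ leaves. Hence $g(y)^s=\langle w,Z(y)\rangle$ whenever $g(y)$ is a label.

Let $f_w(y)$ be 0 if $g(y)=\bot$, be 1 if $g(y)=\top$, and be $P(\langle w,Z(y)\rangle)$ otherwise. By Lemma 5, $f_w$ has a monotone depth-$d$ formula of size $q^{O(r)}$, after complementing all variables if $d$ is even. Add irrelevant variables if necessary.

*Simulating examples.* Draw $y$ uniformly and evaluate $g(y)$, which does not depend on $w$. If the result is $\bot$ or $\top$, output $y$ with its known value, flipped with probability $\eta$.

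Otherwise draw an example $(z,b)$ of $\mathcal L(q,D,P)$. Solve for the unique indices $(i'_\nu)$ on the active copies that map to $z$. In each active copy, permute the inputs of its `Slice` gates as whole groups, translating their indices by $i'_\nu-i_\nu$. Output $(y',b)$, where $y'$ is the resulting assignment.

The active copies remain the same, and $Z(y')=z$. Given $y$, the translations are uniform. Each fixed choice of translations permutes the assignments with that set of active copies. Thus the simulated inputs are exactly uniform, and the noise is independent with rate $\eta$.

*Predicting.* To predict the value at $z$, sample $y$ until $g(y)$ is a label. Form $y'$ as above and evaluate the learner's hypothesis on it. For uniform $z$, the point $y'$ is uniform conditioned on producing a label. That event has probability at least $1/32$ by Lemma 4, so the error is at most $32\epsilon$. ■

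We apply the theorem to two problems. In each case the assumption is that learning to error $1/10$ takes time $2^{D^{1-o(1)}}$, with no further limit on the number of examples.

- *Learning with rounding* [2]. Here $q$ is any prime in $[D^2,D^4]$, the predicate $P$ is the indicator of the residues above $q/2$, and there is no noise.
- *Learning parity with noise.* Here $q=2$, the predicate is the identity, and $\eta>0$ is constant. The algorithm of [7] takes time $2^{O(D/\log D)}$.

These are strong quantitative forms of the usual assumptions. For the first, choose a prime $q\in[r^{2d},2r^{2d}]$. Then $D=\Theta(r^{d-1}/\log r)$ and $\log M=O(r\log r)$. For the second, choose $r$ odd. Then $D=r^{d-1}$ and $\log M=O(r)$. Since $d\ge3$, the factor $\mathrm{poly}(M)$ in Theorem 14 is negligible in both cases.

**Corollary 15** *Fix $d\ge3$, and consider learning monotone depth-$d$ formulas of size $M$ on $M$ variables, to error $1/320$, from uniform random examples. Under the rounding assumption, every algorithm takes time at least $2^{(\log M)^{d-1-o(1)}}$. Under the parity assumption at rate $\eta$, the same bound holds for every algorithm that tolerates classification noise of rate $\eta$.*

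## 7 Open Questions

The main remaining question is the logarithmic factor in Corollary 11. Is the threshold for polynomial SQ complexity near $2^{(\log n)^{1/d}}$ or near $2^{(\log n)^{1/(d-1)}}$? Our lower bound holds even when the learner knows the tree and the substitution $\sigma$. A stronger bound may have to hide which variables meet in a bottom gate.

It would also be interesting to obtain the exponent $d-1$ against learners with membership queries, and to extend Corollary 15 to weak learning.

## References

[1] K. Amano. Bounds on the size of small depth circuits for approximating majority, *in* "Proc. ICALP" (2009).

[2] A. Banerjee, C. Peikert, and A. Rosen. Pseudorandom functions and lattices, *in* "Proc. EUROCRYPT" (2012).

[3] A. Belovs and E. Blais. A polynomial lower bound for testing monotonicity, *in* "Proc. STOC" (2016).

[4] S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

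[5] A. Blum, C. Burch, and J. Langford. On learning monotone Boolean functions, *in* "Proc. FOCS" (1998).

[6] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis, *in* "Proc. STOC" (1994).

[7] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model, *J. ACM* **50** (2003).

[8] R. Boppana. The average sensitivity of bounded-depth circuits, *Inf. Proc. Lett.* **63** (1997).

[9] N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions, *J. ACM* **43** (1996).

[10] X. Chen, E. Waingarten, and J. Xie. Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness, *in* "Proc. STOC" (2017).

[11] D. Dachman-Soled, H. Lee, T. Malkin, R. Servedio, A. Wan, and H. Wee. Optimal cryptographic hardness of learning monotone functions, *Theory of Computing* **5** (2009).

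[12] V. Feldman, H. Lee, and R. Servedio. Lower bounds and hardness amplification for learning shallow monotone formulas, *in* "Proc. COLT" (2011).

[13] M.-H. Foroughmand-Araabi and S. Goliaei. Non-evolvability of monotone DNF under the uniform distribution, arXiv:2611.39749 (2026).

[14] M. Kearns. Efficient noise-tolerant learning from statistical queries, *J. ACM* **45** (1998).

[15] M. Kearns, M. Li, L. Pitt, and L. Valiant. On the learnability of Boolean formulae, *in* "Proc. STOC" (1987).

[16] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability, *J. ACM* **40** (1993).

[17] R. O'Donnell. Hardness amplification within NP, *J. Comput. Syst. Sci.* **69** (2004).

[18] R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples, *in* "Proc. ICALP" (2007).

[19] R. O'Donnell and K. Wimmer. KKL, Kruskal–Katona, and monotone nets, *SIAM J. Comput.* **42** (2013).

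[20] B. Rossman, R. Servedio, and L.-Y. Tan. An average-case depth hierarchy theorem for Boolean circuits, *in* "Proc. FOCS" (2015).

[21] R. Servedio. On learning monotone DNF under product distributions, *Information and Computation* **193** (2004).

[22] M. Talagrand. How much are increasing sets positively correlated?, *Combinatorica* **16** (1996).

[23] L. Valiant. Short monotone formulae for the majority function, *J. Algorithms* **5** (1984).
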